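# Which Pair-Wise Balanced Schemes Exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Gradient Coding stores the $i$-th of $m$ data rows on $d_i$ of $n$ workers, where the data dictate $d_i$. Its analysis requires a *pair-wise balanced* placement, in which rows $t$ and $i$ share exactly $d_td_i/n$ workers. We ask for which $d_1,\dots,d_m$ such a placement exists. We prove that integrality of the numbers $d_td_i/n$ suffices once $\min\{d_i,n-d_i\}\ge C(m+\sqrt n)\log^4 n$ for every $i$, and we construct the placement in randomized polynomial time. For comparable replication factors with sufficiently many distinct values, this characterizes existence completely. It also gives a dichotomy. If $n$ is squarefree, $n$ workers can carry only as many rows as $n$ has prime factors. Otherwise they can carry $\Omega(n/\log^4 n)$ rows, against an upper bound of $n-1$. Finally, $m$ pairwise independent bits whose biases have denominator $q$, and are bounded away from $0$ and $1$, fit in a uniform sample space of size $O(q^2+m\log^4m)$. This is optimal up to the logarithm, whereas the classical constructions need $\Omega(qm)$ points.

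## I. Introduction

A master wishes to minimize a sum of $m$ losses, one for each row of a data matrix, with the help of $n$ workers, some of which may straggle. Gradient coding [2] protects the computation by storing each row several times. In the *Stochastic Gradient Coding* (SGC) of Bitar, Wootters and El Rouayheb [1], the number of copies varies with the row. For least squares, the row with feature vector $\mathbf x_i$ receives $d_i\propto\|\mathbf x_i\|_2^2$ copies.

The convergence theorems of [1] assume that the copies are placed in a pair-wise balanced way, and later work retains this assumption [3], [4]. The authors of [1] observe that it cannot hold when the $d_i$ are too small, and they use a random placement in their experiments. We study the question that this leaves:

> For which replication factors $d_1,\dots,d_m$ is there a pair-wise balanced scheme on $n$ workers?

There are two elementary obstacles.

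- **(A) Divisibility.** We need $n\mid d_td_i$ whenever $t\ne i$.
- **(B) Dimension.** Apart from rows stored on every worker, there can be at most $n-1$ rows.

A converse has to solve $\binom m2$ equations exactly. A random placement typically misses each by about $\sqrt{d_td_i/n}$, and reserving workers to repair each pair separately costs $\Omega(m^2)$ workers. Algebraic designs are far more economical, but their parameters cannot be chosen freely. We show that (A) is the only obstacle as soon as

$$\min\{d_i,\,n-d_i\}\ \ge\ C\,(m+\sqrt n)\log^4 n\qquad\text{for all } i, \tag{1}$$

where $C$ is an absolute constant.

### A. Contributions

- Under (1), we construct a pair-wise balanced scheme whenever (A) holds. If (A) fails, we can still realize every rounding of the numbers $d_td_i/n$ (Theorem 2).
- For comparable $d_i\le n/2$ taking at least a constant times $\sqrt m\log^4n$ distinct values, (A) alone is necessary and sufficient (Corollary 4).
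- For every $n$, we determine the largest possible number of rows up to a factor $O(\log^4 n)$ (Corollary 5).
- We obtain uniform sample spaces of nearly optimal size for pairwise independent bits with prescribed rational biases (Corollary 6).

### B. Relationship to previous work on pairwise independence

Choosing a worker uniformly turns a pair-wise balanced scheme into a family of pairwise independent events with probabilities $d_i/n$. In this language, (B) goes back to Lancaster [5]. The closest work is that of Zhou [6], who studies the largest such family on $n$ points and relates it to Hadamard matrices and symmetric designs. A Hadamard matrix attains (B) with all $d_i=n/2$. Eisenberg and Ghosh [7] showed how the factorization of $n$ limits mutually independent events.

For prescribed probabilities with denominator $q$, the standard method builds pairwise independent uniform variables on $q$ symbols and thresholds them [8], [9]. Any construction of this form needs $n\ge m(q-1)+1$. When $n=q^2$ it therefore supports at most $\sqrt n+1$ rows. We obtain $\Omega(n/\log^4n)$ rows for probabilities bounded away from $0$ and $1$.

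If the outcomes may have unequal probabilities, then $1+m+\binom m2$ points always suffice [10], and this many are needed for some probabilities [11]. We know of no earlier construction of nearly linear size for general $d_i$.

### C. Organization

Section II gives the definitions and Section III the construction. Section IV summarizes the results, Section V states them formally, and Section VI proves them. Section VII discusses further related work.

## II. Setup

### A. Distribution schemes

A *scheme* is a family $H_1,\dots,H_m\subseteq[n]$, where $H_i$ is the set of workers holding row $i$. Its *profile* is the list of sizes $d_i=|H_i|$, and its *redundancy* is $d=\frac1m\sum_id_i$. A row stored everywhere imposes no constraint, so we always assume $0<d_i<n$.

**Definition 1** ([1]). A scheme is *pair-wise balanced* if $|H_t\cap H_i|=d_td_i/n$ for all $t\ne i$.

**Definition 2.** A *near-balanced pattern* for a profile is a family of integers $\lambda_{ti}=\lambda_{it}$, $t\neq i$, such that
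$$\Delta_{ti}:=\lambda_{ti}-d_td_i/n\in[-1,1].$$
A scheme with that profile *realizes* the pattern if $|H_t\cap H_i|=\lambda_{ti}$ for all $t\ne i$.

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\omega(n)$ for the number of distinct primes dividing $n$.

### B. The role of balance in SGC

Let $\mathbf g_i$ be the gradient of the $i$-th loss, and let $\mathbf g=\sum_i\mathbf g_i$. Each worker sums $\mathbf g_i/(d_i(1-p))$ over its rows, and its message is lost independently with probability $p$. The sum $\hat{\mathbf g}$ of the received messages is unbiased, and

$$\mathbb E\|\hat{\mathbf g}-\mathbf g\|^2=\frac p{1-p}\sum_{t,i}\frac{|H_t\cap H_i|}{d_td_i}\langle\mathbf g_t,\mathbf g_i\rangle .$$

This equals $\frac p{1-p}\big(\frac1n\|\mathbf g\|^2+\sum_i(\frac1{d_i}-\frac1n)\|\mathbf g_i\|^2\big)$ for all gradients exactly when the scheme is pair-wise balanced.

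## III. The Construction

We place the rows one at a time. Some workers are grouped into disjoint *couples*, and a row *splits* a couple if it is stored on exactly one of the two workers. Deciding which one is a choice of sign that does not affect $d_i$.

A new row first decides at random which couples to split. It then chooses its signs in a sequence of blocks. In each block it biases the signs so that its current intersection errors cancel in expectation, leaving only the rounding noise of that block. Successive blocks produce less noise, until the errors can be removed exactly.

For this to work, the new row must split many couples in a block while the earlier rows split few. A binary tree lets every row play both roles.

### A. Parameters and blocks

Fix a profile satisfying (1) and a near-balanced pattern. Complementing $H_i$ only changes the signs of the $\Delta_{ti}$, so we may assume $\theta_i:=d_i/n\le\frac12$. After adding dummy rows with $d_i=\lfloor n/2\rfloor$, we may also assume that $m$ is a power of two, that $m\ge\sqrt n$, and that $d_i\ge\frac C2m\log^4n$ for all $i$.

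Let $L=100\log n$, and let $C_1$ be a large absolute constant. Define powers of two $K,N_0,N_1,\rho$ by

$$C_1L^2\le K<2C_1L^2,\quad \frac n{40}<N_0\le\frac n{20},\quad \frac{N_0}{2L^2}<N_1\le\frac{N_0}{L^2},\quad \rho=\frac{Km}{N_1}.$$

Then $\rho m\ge K$ and $\rho\le160C_1L^4m/n$. Taking $C$ large in terms of $C_1$ gives
$$1/m<\rho\le\theta_i\le1/2\qquad\text{for all }i. \tag{2}$$

A *block* consists of $N$ couples, an interval $B\subseteq[m]$ of length $s$, and *splitting probabilities* $\pi_t$ that vanish for $t\notin B$. Different blocks use different workers.

**Top blocks.** These have $B=[m]$ and come in the following order:

1. three blocks, numbered $0,1,2$, with $N=N_0$ and $\pi_t=\theta_t$;
2. one block for each $N=N_0/2,N_0/4,\dots,N_1$, with $\pi_t=\theta_t$;
3. one block for each $\sigma=\frac12,\frac14,\dots,\rho$, with $N=N_1$ and $\pi_t=\min\{\theta_t,\sigma\}$.

**Tree blocks.** For each dyadic interval $B\subseteq[m]$ of length $s\ge1/\rho$, and each $\sigma=\rho,\rho/2,\dots,1/s$, there is a block $(B,\sigma)$ with $N=Ks/\rho$. It has $\pi_t=\sigma$ on the left half of $B$ and $\pi_t=\rho$ on the right half. An interval of length $1/\rho$ is a *leaf* and has a single block.

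Every block satisfies
$$N\rho\ge Ks,\qquad 1/s\le\pi_t\le\theta_t\quad(t\in B). \tag{3}$$
There are at most $4N_0+2N_1\log_2^2n\le n/4$ couples in total. The remaining $n'\ge n/2$ workers are *spare*.

### B. Placing row $i$

**Skeleton stage.** Sample a vector $\mathbf u_i\in\{0,\frac12,1\}^n$, independently of all earlier choices.

- Independently for each couple, give both workers the value $\frac12$ with probability $\pi_i$, the value $1$ with probability $\theta_i-\pi_i/2$, and the value $0$ otherwise. The value $\frac12$ means that the couple is split.
- Let $k_i$ be $d_i$ minus the sum of the entries assigned so far. It is an integer, and $k_i\le d_i\le n'$. Put ones on a uniformly random set of $\max\{k_i,0\}$ spare workers, and zeros on the others.

**Signing stage.** Each split couple $c$ receives a sign $v_{ic}=\pm1$, and we set $v_{ic}=0$ on the other couples. The indicator $\mathbf h_i$ of $H_i$ is obtained from $\mathbf u_i$ by replacing $(\frac12,\frac12)$ with $(\frac{1+v_{ic}}2,\frac{1-v_{ic}}2)$. If $k_i\ge0$, then $|H_i|=d_i$ for every choice of signs.

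Put $\tilde{\mathbf h}_t=\mathbf h_t-\theta_t\mathbf 1$ and $\boldsymbol\delta=(2\Delta_{ti})_{t<i}$. For $t<i$, define the *residual*

$$r_t=\delta_t-2\langle\tilde{\mathbf h}_t,\mathbf u_i-\theta_i\mathbf 1\rangle-\sum_{c\text{ signed so far}}v_{tc}v_{ic}. \tag{4}$$

Since $\langle\tilde{\mathbf h}_t,\mathbf h_i-\mathbf u_i\rangle=\frac12\sum_cv_{tc}v_{ic}$, once all signs are chosen we have
$$r_t=2\big(\lambda_{ti}-|H_t\cap H_i|\big). \tag{5}$$

In a given block, let $V=(v_{tc})$ be the matrix of signs of the rows $t\in B$ with $t<i$. Let $\Pi$ be the diagonal projection onto the couples split by row $i$, and let $\bar\pi=\max\{\pi_i,\rho\}$. Define

$$\hat V=\operatorname{diag}(N\pi_t)^{-1/2}V,\qquad Q=\frac{\hat V\Pi}{\sqrt{\bar\pi}},\qquad W\mathbf r=\Big(\frac{r_t}{\sqrt{N\pi_t\bar\pi}}\Big)_{t\in B,\ t<i}.$$

Choosing the sign vector $\mathbf v$ of row $i$ in this block changes $W\mathbf r$ to $W\mathbf r-Q\mathbf v$.

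In block $0$, let $\Gamma$ be the matrix indexed by $t,t'<i$ with unit diagonal and off-diagonal entries $2\Delta_{tt'}/(N_0\sqrt{\theta_t\theta_{t'}})$. In all other blocks let $\Gamma=I$. Always $\|\Gamma-I\|\le 2m/(N_0\rho)\le\frac14$.

Row $i$ visits the top blocks in order. It then visits the blocks $(B,\sigma)$ with $i\in B$, by decreasing $s$ and, for each $B$, by decreasing $\sigma$. In each block it signs its split couples by one of four rules.

- **Tilt**, in block $0$. Use independent signs with means given by $\mathbf a=\theta_i^{-1/2}\hat V^{\top}\Gamma^{-1}W\boldsymbol\delta$. For an exactly balanced pattern, $\mathbf a=0$.
- **Idle**, if $i$ is in the left half of $B$ and $\sigma<\rho$. Use independent uniform signs.
- **Settle** a set $T$, in two cases. If $B$ is a leaf, take $T=\{t\in B:t<i\}$. If $B$ is not a leaf, $i$ is in its right half and $\sigma=1/s$, let $T$ be the left half. For $t\in T$, let $P_t$ be the set of couples of the block split by $i$, by $t$, and by no other member of $T$. First give independent uniform signs to the split couples outside $\bigcup_tP_t$. Then, independently for each $t\in T$, choose uniformly among the signings of $P_t$ that make $r_t=0$.
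- **Steer**, in all other cases. Use independent signs with means given by $\mathbf a=Q^\top(QQ^\top)^{-1}W\mathbf f$. Here $\mathbf f=\mathbf r$, except in block $1$. There $\mathbf f=\mathbf r-\mathbf r^{(1)}$, where $\mathbf r^{(1)}$ is the contribution of the workers of block $1$ to the middle term of (4).

The exception in block $1$ postpones to block $2$ the part of the residual that is correlated with block $1$'s own matrix $Q$.

The row *fails* if $k_i<0$ or if a rule cannot be carried out. Otherwise it is *completed*. Every $t<i$ is settled exactly once, and no later block visited by $i$ has $t$ in its interval. By (5), a completed row therefore has the required intersection with every earlier row.

## IV. Summary of the Main Results

**Theorem 1** (Informal; see Theorem 2). *If every row is to be stored on, and absent from, slightly more than $m+\sqrt n$ workers, then divisibility is the only obstacle to pair-wise balance.*

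Both terms in $m+\sqrt n$ are needed, up to logarithms.

- By (A), all but one of the $d_i$ are at least $\sqrt n$.
- For $d_i$ of order $n$, the term $m$ is forced by (B).
- For near-balanced patterns, the term $m$ is forced at every density. If all $d_i=d$, there are at least $2^{\binom m2}$ patterns and at most $(en/d)^{dm}$ schemes. Realizing every pattern requires $d\log(en/d)=\Omega(m)$.

For SGC, exact balance thus requires more workers than rows and a redundancy of at least about $\sqrt m$. With the $n=10$ workers used in the experiments of [1], at most two rows can be balanced. On the other hand, unequal replication creates no further obstacle in the range (1).

We do not classify all profiles outside (1). For example, the lines of a projective plane of order $q$, together with $q$ empty workers, form a pair-wise balanced scheme with $d\approx\sqrt m$. A complete classification would contain the Hadamard conjecture, which is the case $m=n-1$, $d_i=n/2$.

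## V. Theoretical Results

### A. Existence

**Theorem 2.** *There is an absolute constant $C$ such that, for every profile satisfying (1), every near-balanced pattern is realized by a scheme in which each worker holds $O(md/n+\log n)$ rows. A randomized algorithm finds such a scheme in time polynomial in $n$, with probability at least $1-1/n$.*

*In particular, under (1), a pair-wise balanced scheme exists if and only if $n\mid d_td_i$ for all $t\ne i$.*

### B. Limits and consequences

Let $n_*\ge\sqrt n$ be the least positive integer whose square is divisible by $n$. The following facts are elementary; compare [5]–[7].

**Proposition 3.** *A pair-wise balanced scheme has $m\le n-1$. If a profile satisfies (A), then all but at most $\omega(n)$ of the $d_i$ are multiples of $n_*$.*

**Corollary 4.** *Suppose that $\max_id_i\le\min\{n/2,\ R\min_id_i\}$ and that the $d_i$ take at least $4CR\sqrt m\log^4n$ distinct values. Then a pair-wise balanced scheme with this profile exists if and only if (A) holds.*

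**Corollary 5.** *Let $M(n)$ be the largest number of rows in a pair-wise balanced scheme on $n\ge2$ workers. If $n$ is squarefree, then $M(n)=\omega(n)$. Otherwise, for an absolute constant $c>0$,*
$$\frac{c\,n}{\log^4n}\le M(n)\le n-1 .$$

**Corollary 6.** *Fix $\eta>0$. Let $m\ge2$, and let $a_1,\dots,a_m,q$ be positive integers with $a_i/q\in[\eta,1-\eta]$. There are pairwise independent events with probabilities $a_i/q$ in a uniform sample space of size $O_\eta(q^2+m\log^4m)$. If two of the $a_i$ are coprime to $q$, every such space has at least $\max\{q^2,m+1\}$ points.*

## VI. Proofs

We write $X\lesssim Y$ if $X\le cY$ for an absolute constant $c$ that does not depend on $C_1$ or $C$. An event is *negligible* if its probability is at most $n^{-90}$. Recall that $e^{-L}=n^{-100}$.

### A. Probabilistic tools

**Lemma 7** (Matrix Freedman inequality [12, Corollary 1.3]). *Let $(Y_j)$ be a finite martingale difference sequence of matrices with at most $n$ rows and columns. Suppose that, almost surely, $\|Y_j\|\le b$ and both $\sum_j\mathbb E_{j-1}Y_jY_j^\top$ and $\sum_j\mathbb E_{j-1}Y_j^\top Y_j$ have norm at most $w$. Then $\|\sum_jY_j\|\lesssim\sqrt{wL}+bL$, except with probability $2ne^{-L}$.*

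In particular, suppose adapted vectors $\mathbf y_j$ satisfy $\|\mathbf y_j\|^2\le b$ and $\|\sum_j\mathbb E_{j-1}\mathbf y_j\mathbf y_j^\top\|\le\mu$. With the same exceptional probability,

$$\Big\|\sum_j\big(\mathbf y_j\mathbf y_j^\top-\mathbb E_{j-1}\mathbf y_j\mathbf y_j^\top\big)\Big\|\lesssim\sqrt{b\mu L}+bL. \tag{6}$$

**Lemma 8.** *Let $\mathbf z\in[-1,1]^k$ consist of independent groups of coordinates, each a single variable or a uniform permutation of a fixed list. If every coordinate has variance at most $\tau$, then for every fixed $\boldsymbol\psi$,*
$$\big(\mathbb E|\langle\boldsymbol\psi,\mathbf z-\mathbb E\mathbf z\rangle|^L\big)^{1/L}\lesssim\min\big\{\sqrt L\,\|\boldsymbol\psi\|,\ \sqrt{L\tau}\,\|\boldsymbol\psi\|+L\|\boldsymbol\psi\|_\infty\big\}.$$

*Proof.* The coordinates are negatively associated [13]. For $\boldsymbol\psi\ge0$, the moment generating function is therefore at most its value for independent coordinates, so the bounds of Hoeffding and Bernstein apply. In general, split $\boldsymbol\psi$ into its positive and negative parts. ∎

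For a random vector $\mathbf z$, not necessarily centered, put
$$\|\mathbf z\|_*=\sup_{\|\boldsymbol\phi\|=1}\big(\mathbb E|\langle\boldsymbol\phi,\mathbf z\rangle|^L\big)^{1/L}.$$
This is a norm. For a fixed matrix $A$ and a fixed vector $\boldsymbol\phi$,

$$\|A\mathbf z\|_*\le\|A\|\|\mathbf z\|_*,\qquad \mathbb E\,\mathbf z\mathbf z^\top\preceq\|\mathbf z\|_*^2I,\qquad \Pr\big[|\langle\boldsymbol\phi,\mathbf z\rangle|>3\|\boldsymbol\phi\|\|\mathbf z\|_*\big]\le e^{-L}. \tag{7}$$

### B. Adding one row

Let $C_0\ge1$ be an absolute constant, fixed in Section VI-C using only Lemma 7. Put $\varepsilon=\sqrt{C_0L/K}$. Since $\varepsilon^2L\le C_0/C_1$, we can make $\varepsilon\sqrt L$ smaller than any given absolute constant by increasing $C_1$.

Call rows $1,\dots,i-1$ *regular* if they have been completed and the following hold.

- **(R1)** For each block and each of its couples $c$, $\sum_{t\in B,\,t<i}|v_{tc}|/\pi_t\le C_0sL$. For each worker $j$, $\sum_{t<i}h_{tj}/\theta_t\le C_0mL$.
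- **(R2)** For each block, $\|\hat V\hat V^\top-\Gamma\|\le\sqrt\rho/4$.

Throughout this subsection we condition on regular rows $1,\dots,i-1$. Then $\frac12I\preceq\hat V\hat V^\top\preceq\frac32I$. By (3), each column of $\hat V$ has squared length at most $C_0sL/N\le\varepsilon^2\rho$. Hence each column of $Q$ has length at most $\varepsilon$.

Let $\hat H$ be the matrix with rows $\tilde{\mathbf h}_t/\sqrt{d_t}$, $t<i$. The matrix $\hat H\hat H^\top$ has diagonal entries $1-\theta_t$ and off-diagonal entries $\Delta_{tt'}/\sqrt{d_td_{t'}}$, so $\|\hat H\|^2\le2$. By (R1), column $j$ of $\hat H$ has squared length at most
$$\frac1n\sum_{t<i}\Big(\frac{h_{tj}}{\theta_t}+\theta_t\Big)\le\frac{2C_0mL}n\le\varepsilon^2\rho .$$
Consequently, if $A$ is $\hat H$ or $\hat V$, and $\mathbf z$ is as in Lemma 8 with $\tau\le2\theta_i$, then

$$\|A(\mathbf z-\mathbb E\mathbf z)\|_*\lesssim\sqrt{L\theta_i}+L\varepsilon\sqrt\rho\lesssim\sqrt{L\theta_i}. \tag{8}$$

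For $\hat H$, this also holds when the two workers of a couple share one variable, as we see by adding their columns.

Let $\mathcal U$ be the restriction of $\mathbf u_i$ to the couples. It determines every $\Pi$, $Q$ and $P_t$, as well as $k_i$. Let $\mathcal G$ be the event, determined by $\mathcal U$, that the following hold.

- **(G1)** In every block with $i\in B$, we have $\|Q\|\le2$. If $\pi_i\ge\rho$, then also $QQ^\top\succeq\frac14I$.
- **(G2)** $|k_i-\theta_in'|\le C_0\sqrt{d_iL}$.
- **(G3)** In every settling step, $|P_t|\ge K/4$ for all $t\in T$.

Since $d_i\ge K$, (G2) implies $k_i\ge0$. Note that $\pi_i\ge\rho$ in every block where row $i$ does not idle.

The failure of (G1) is negligible. Indeed, $QQ^\top$ is a sum of independent rank-one matrices of norm at most $\varepsilon^2$, with mean $(\pi_i/\bar\pi)\hat V\hat V^\top$. By (6), its deviation from the mean is $O(\varepsilon\sqrt L)\le\frac14$.

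For a block with $i\in B$, define a vector $\mathbf y$ as follows. If $\mathcal G$ holds and row $i$ is completed, $\mathbf y$ is the off-diagonal column that this row adds to $\hat V\hat V^\top-\Gamma$. Explicitly,
$$\mathbf y=\frac{Q\mathbf v-W\boldsymbol\delta}{\sqrt{N_0}}\ \text{ in block }0,\qquad \mathbf y=\frac{\hat V\mathbf v}{\sqrt{N\pi_i}}\ \text{ in the other blocks.}$$
Otherwise $\mathbf y=0$.

**Lemma 9.** *Conditionally on any regular rows $1,\dots,i-1$:*

*(a) The event that $\mathcal G$ holds and row $i$ fails is negligible.*

*(b) In every block with $i\in B$, we have $\mathbb E\,\mathbf y\mathbf y^\top\preceq (C_2L/N)I$, and the event $\|\mathbf y\|^2>C_2sL/N$ is negligible. The constant $C_2$ does not depend on $C_1$ or $C$.*

*Proof.* To avoid conditioning on success, we let the procedure continue on $\mathcal G$ after a failure, using real values in place of signs. If a steering mean has $|a_c|>1$, set $v_{ic}=a_c$. If $P_t$ has no valid signing, set $v_{ic}=v_{tc}r_t/|P_t|$ on $P_t$. The tilting and idle signs are defined whether or not $\mathcal G$ holds.

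Call a random vector *tame* if its $\|\cdot\|_*$ norm is $O(\sqrt L)$ conditionally on each value of $\mathcal U$ in $\mathcal G$.

*Step 1: the tilt.* Let $\mathbf z=\Gamma^{-1}W\boldsymbol\delta$ and $Z=\max_t|z_t|\sqrt{N_0\theta_t\theta_i}$. The equation $\Gamma\mathbf z=W\boldsymbol\delta$ gives $Z\le2+2Zm/(N_0\rho)\le2+Z/2$, so $Z\le4$. By (R1),
$$|a_c|\le\frac4{N_0\theta_i}\sum_{t<i}\frac{|v_{tc}|}{\theta_t}\le4\varepsilon^2\le1 .$$
Thus the tilt never fails.

Including the randomness of splitting, the coordinates of $\mathbf v$ are independent, with means $\theta_ia_c$ and variances at most $\theta_i$. Therefore
$$W\boldsymbol\delta-Q\mathbf v=(\Gamma-\hat V\hat V^\top)\mathbf z-\theta_i^{-1/2}\hat V(\mathbf v-\mathbb E\mathbf v).$$
By (R2), the first term has length at most $\frac{\sqrt\rho}4\cdot\frac4\rho\sqrt{m/N_0}\le1$. Applying (8) to the second term gives
$$\|W\boldsymbol\delta-Q\mathbf v\|_*\lesssim\sqrt L. \tag{9}$$

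*Step 2: steering.* In a steering block write $\mathbf v=\mathbf a+\boldsymbol\xi$. Given the past, $\boldsymbol\xi$ has independent, centered, bounded coordinates. It is therefore tame by Lemma 8. Moreover,
$$Q\mathbf v=W\mathbf f+Q\boldsymbol\xi. \tag{10}$$

Steps 3 and 5 will show that, in every steering block,
$$\|\mathbf 1_{\mathcal G}W\mathbf f\|_*\lesssim\sqrt L\quad\text{conditionally on that block's }\Pi. \tag{11}$$
This suffices for the step to succeed. We have $a_c=\langle\boldsymbol\phi_c,W\mathbf f\rangle$, where $\boldsymbol\phi_c$ is column $c$ of $(QQ^\top)^{-1}Q$. This vector depends only on $\Pi$, and on $\mathcal G$ it has length at most $4\varepsilon$. Since $\varepsilon\sqrt L$ is small, (7) and (11) give $\Pr[\mathcal G,\ |a_c|>1]\le e^{-L}$.

*Step 3: blocks 1 and 2.* Blocks $0,1,2$ have the same $W$. A set $J$ of workers contributes to $W\mathbf r$, through the middle term of (4), the vector
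$$\mathbf w_J=-2\sqrt{\frac n{N_0\theta_i}}\ \hat H(\mathbf u_i-\theta_i\mathbf 1)_J ,$$
where the subscript sets the coordinates outside $J$ to zero.

If $J$ is a union of couples, then $\|\mathbf w_J\|_*\lesssim\sqrt L$ by (8).

If $J$ is the set of spare workers, then $\mathbf w_J$ is tame. Indeed, given $\mathcal U\in\mathcal G$, these coordinates of $\mathbf u_i$ are a uniform permutation of a fixed list, with variances at most $k_i/n'\le2\theta_i$. So (8) controls their fluctuation. By (G2), their mean differs from $\theta_i\mathbf 1$ by a vector of length $|k_i-\theta_in'|/\sqrt{n'}\lesssim\sqrt{L\theta_i}$.

In block $1$, the vector $W\mathbf f$ is the sum of three terms: the vector in (9), the contribution of the couples outside block $1$, and the contribution of the spare workers. The first two are independent of that block's $\Pi$, and the third is tame. This proves (11) for block $1$.

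By (10), on entering block $2$ the vector $W\mathbf r$ equals $W\mathbf r^{(1)}$ plus a tame vector. Now $W\mathbf r^{(1)}=\mathbf w_J$ for the workers $J$ of block $1$, and this is independent of the $\Pi$ of block $2$. This proves (11) for block $2$.

*Step 4: settling.* Suppose that $W\mathbf r$ is tame on entering a settling block. Let $\boldsymbol\zeta$ be the vector of uniform signs chosen first, and let $\mathbf r'$ be the residual after that choice. Then $\boldsymbol\zeta$ and $W\mathbf r'=W\mathbf r-Q\boldsymbol\zeta$ are tame.

For $t\in T$ we have $N\pi_t\bar\pi=K$. By (7), except with probability $e^{-L}$,
$$|r'_t|=O(\sqrt{KL})\le K/4\le|P_t| .$$

If no failure has occurred earlier, the parity is also correct. To see this, complete the signs arbitrarily. The only unsigned couples split by both $t$ and $i$ are those of $P_t$, and the final residual is even by (5). Hence $r'_t$ is an integer congruent to $|P_t|$ modulo $2$, and a valid signing exists.

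Write $\mathbf v=\boldsymbol\zeta+\mathbf a+\boldsymbol\xi$, where $a_c=v_{tc}r'_t/|P_t|$ for $c\in P_t$ and $a_c=0$ elsewhere. The linear map $W\mathbf r'\mapsto\mathbf a$ is determined by $\mathcal U$ and has norm at most $2$ by (G3). So $\mathbf a$ is tame.

Given the past, the products $v_{tc}v_{ic}$, $c\in P_t$, form independent uniform permutations of fixed lists of signs, with means $r'_t/|P_t|$. Where no signing exists, $\boldsymbol\xi$ vanishes on $P_t$. Lemma 8 therefore shows that $\boldsymbol\xi$ is tame. It follows that $\mathbf v$, $Q\mathbf v$ and the new $W\mathbf r$ are tame.

*Step 5: the blocks after block 2.* We claim that $W\mathbf r$ is tame, with one absolute constant, on entering each later steering or settling block.

By (10), a steering step with $\mathbf f=\mathbf r$ leaves $W\mathbf r=-Q\boldsymbol\xi$. This is tame *with a constant that does not depend on the earlier steps*. From one non-idle block to the next, the product $N\pi_t\bar\pi$ decreases by a factor of at most $4$ for each $t<i$ in the new interval. Changing $W$ therefore costs a factor of at most $2$.

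It remains to consider what happens between steering steps. Let $B$ be a non-leaf interval, and let $B'$ be the half containing $i$.

- If $B'$ is the right half, one settling step lies between the last steering block of $B$ and $(B',\rho)$. By Step 4, it costs a constant factor.
- If $B'$ is the left half, the idle blocks $(B,\sigma)$, $\sigma<\rho$, lie between $(B,\rho)$ and $(B',\rho)$. In the normalization of $(B',\rho)$, block $(B,\sigma)$ contributes $-\sqrt{2\sigma/\rho}\,Q\mathbf v$. Here $Q\mathbf v$ is tame by (G1) and Lemma 8, and the factors $\sqrt{2\sigma/\rho}$ have bounded sum.

The block $(B',\rho)$ is either a steering block or the final block. Constants therefore do not accumulate, and the claim follows. It gives (11) in all remaining steering blocks, and the hypothesis of Step 4 in all settling blocks. A union bound proves (a).

*Step 6: proof of (b).* Suppose first that row $i$ does not idle, so that $\bar\pi=\pi_i$. Then (9), (10), (11) and Step 4 give $\|\mathbf y\|_*\lesssim\sqrt{L/N}$. Both assertions follow from (7), with the tail bound applied to each of the at most $s$ coordinates.

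If row $i$ idles, then $\mathbf y$ is either $0$ or $\mathbf y'=\hat V\mathbf v/\sqrt{N\pi_i}$. The coordinates of $\mathbf v$ are independent and symmetric, with variance $\pi_i$. Hence $\mathbb E\,\mathbf y'\mathbf y'^\top=\hat V\hat V^\top/N\preceq2I/N$.

The vector $\mathbf y'$ is a sum of independent centered vectors, one per couple, of total variance at most $2s/N$. Since $N\pi_i\ge K$, each has squared length at most $C_0sL/(NK)=\varepsilon^2s/N$. Outside a negligible event, Lemma 7 gives
$$\|\mathbf y'\|\lesssim\sqrt{sL/N}+\varepsilon L\sqrt{s/N}\lesssim\sqrt{sL/N}.\qquad∎$$

### C. Proof of Theorem 2

Sample all skeletons in advance, and reveal $\mathbf u_i$ only when row $i$ is placed. Lemma 7, applied to sums of independent scalars, gives the following, each outside a negligible event.

1. *The bounds (R1) hold for all completed rows.* For a couple $c$, the sum $\sum_{t\in B}\mathbf 1[t\text{ splits }c]/\pi_t$ has mean $s$, variance at most $s^2$, and terms at most $s$. For a worker $j$, use $h_{tj}\le\mathbf 1[u_{tj}\ne0]$, $\Pr[u_{tj}\ne0]\le2\theta_t$ and $1/\theta_t\le m$ in the same way.
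2. *(G2) holds for every row.* The variable $k_i-\theta_in'$ is a centered sum with variance at most $d_i$ and terms bounded by $2$.
3. *(G3) holds for every row.* The size $|P_t|$ is binomial, with mean $K(1-1/s)^{|T|-1}\in[K/3,K]$. Its deviation is $O(\sqrt{KL})\le K/12$.
4. *In each block, each row $t\in B$ splits $N\pi_t\big(1+O(\sqrt{L\rho/K})\big)$ couples.* This count is binomial, with mean $N\pi_t\ge K/\rho$.

The first two items fix $C_0$.

Run the construction, stopping if the completed rows are not regular, if $\mathcal G$ fails, or if a row fails. Fix a block. For $i\in B$, let $\mathbf y_i\in\mathbb R^B$ be the vector of Lemma 9 padded with zeros, and set it to zero if the process has stopped.

Truncate $\mathbf y_i$ to zero when $\|\mathbf y_i\|^2>C_2sL/N$. By Lemma 9(b), each truncation is negligible, and (6) applies to the truncated vectors with $b=\mu=C_2sL/N$. Outside these exceptional events, the matrix $Y$ with columns $\mathbf y_i$ satisfies
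$$\|Y\|^2\lesssim\frac{sL^2}N\le\frac{\rho L^2}K\le\frac\rho{C_1}.$$

After any number of completed rows, the off-diagonal part of $\hat V\hat V^\top-\Gamma$ is a principal submatrix of $Y+Y^\top$. Its diagonal is bounded by item 4. Thus $\|\hat V\hat V^\top-\Gamma\|\lesssim\sqrt{\rho/C_1}$, which gives (R2) for large $C_1$.

We have excluded $O(n^2)$ negligible events. Exclude also the negligible failures of (G1) and the events of Lemma 9(a). Outside their union, which has probability less than $1/n$, the process never stops. Then all rows are completed and the pattern is realized. We finish by discarding the dummy rows and undoing the complementations.

For the load, return to the original profile. At most $2md/n$ rows have $d_i>n/2$. Any other row lies on worker $j$ only if $u_{ij}\ne0$. These events are independent and have probabilities at most $2d_i/n$. By Lemma 7, every worker holds $O(md/n+\log n)$ rows, outside one further negligible event.

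Finally, the diagonal normalizations cancel in the formulas for $\mathbf a$. Each mean vector is therefore obtained by solving a rational linear system of polynomial size, and the algorithm runs in polynomial time. ∎

### D. Proofs of Proposition 3 and Corollaries 4–6

*Proof of Proposition 3.* In a pair-wise balanced scheme, $\mathbf 1,\tilde{\mathbf h}_1,\dots,\tilde{\mathbf h}_m$ are nonzero orthogonal vectors in $\mathbb R^n$. Hence $m\le n-1$.

Let a prime $q$ have exponent $a$ in $n$. By (A), at most one $d_i$ contains $q$ with exponent less than $a/2$. Remove at most one index for each prime. The remaining $d_i$ are divisible by $\prod_qq^{\lceil a/2\rceil}=n_*$. ∎

*Proof of Corollary 4.* Only sufficiency needs proof. Assume (A), and let $D$ be the number of distinct values. Since $\omega(n)\le\log_2n\le D/2$, at least $D/2$ of these values are positive multiples of $n_*$. Thus
$$D\sqrt n/2\le\max_id_i\le n/2 .$$
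In particular $n\ge D^2\ge m$. It follows that
$$\min_id_i\ge\frac{D\sqrt n}{2R}\ge2C\sqrt{mn}\,\log^4n\ge C(m+\sqrt n)\log^4n,$$
and Theorem 2 applies. ∎

*Proof of Corollary 5.* If $n$ is squarefree, then $n_*=n$ divides none of the $d_i$, so $M(n)\le\omega(n)$. For equality, take the set of multiples of $q$ in $[n]$ for each prime $q\mid n$.

Otherwise $q^2\mid n$ for some $q\ge2$. Put $d=\lfloor q/2\rfloor n/q$, so that $n/3\le d\le n/2$ and $n\mid d^2$. For large $n$, condition (1) holds with all $d_i=d$ and $m=\lfloor n/(6C\log^4n)\rfloor$, and Theorem 2 gives the lower bound. The finitely many remaining $n$ are covered by $M(n)\ge1$ after decreasing $c$. The upper bound is Proposition 3. ∎

*Proof of Corollary 6.* Let $n$ be the least multiple of $q^2$ that is at least $C_\eta m\log^4m$, and put $d_i=a_in/q$. Then (A) holds, and so does (1) if $C_\eta$ is large enough. Theorem 2 gives the events.

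Conversely, any such space of size $n$ has $n\ge m+1$. If $a_t$ and $a_i$ are coprime to $q$, the integrality of $a_ta_in/q^2$ forces $q^2\mid n$. ∎

## VII. Related Work

**Designs in gradient coding.** Random placements were analyzed by Charles, Papailiopoulos and Ellenberg [14]. Kadhe, Koyluoglu and Ramchandran [15] use block designs against adversarial stragglers. The limited parameters of such designs have motivated probabilistic substitutes, for example [16]. These works study the reconstruction error of a code, rather than the exact realization of a prescribed unequal profile.

**Probabilistic existence of exact structures.** De Launey and Levin [17] count partial Hadamard matrices through a local limit theorem. Kuperberg, Lovett and Peled [18] develop a general Fourier method for designs and orthogonal arrays. For pairwise constraints, those two papers need a number of points that is a high power of $m$. Altschuler and Niles-Weed [19] show that a random set system with only logarithmically more points than sets can have discrepancy at most one. That resembles adding a single row here. In our construction the earlier rows are themselves outputs of the procedure, which is why (R2) has to be maintained.

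**Techniques.** Steering is randomized rounding, in the sense of Raghavan and Thompson [20], applied to a least-norm solution. Shrinking a defect through reserved structures until it can be removed exactly is in the spirit of iterative absorption [21]. We have not optimized the exponent $4$ in (1), and we do not know whether $M(n)=\Omega(n)$ for all non-squarefree $n$.

## References

[1] R. Bitar, M. Wootters and S. El Rouayheb, "Stochastic gradient coding for straggler mitigation in distributed learning," arXiv:1905.05383, 2019.

[2] R. Tandon, Q. Lei, A. G. Dimakis and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," *ICML*, 2017.

[3] C. Li and M. Skoglund, "Distributed learning based on 1-bit gradient coding in the presence of stragglers," *IEEE Trans. Commun.*, 2024.

[4] C. Li, M. Xiao and M. Skoglund, "Biased compression in gradient coding for distributed learning," arXiv:2603.16353, 2026.

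[5] H. O. Lancaster, "Pairwise statistical independence," *Ann. Math. Statist.* 36, 1965.

[6] J. Zhou, "A combinatorial problem related to the classical probability," arXiv:2405.02577, 2024.

[7] B. Eisenberg and B. K. Ghosh, "Independent events in a discrete uniform probability space," *Amer. Statist.* 41, 1987.

[8] A. Joffe, "On a set of almost deterministic $k$-independent random variables," *Ann. Probab.* 2, 1974.

[9] M. Luby and A. Wigderson, "Pairwise independence and derandomization," *Found. Trends Theor. Comput. Sci.* 1(4), 2006.

[10] D. Koller and N. Megiddo, "Constructing small sample spaces satisfying given constraints," *SIAM J. Discrete Math.* 7, 1994.

[11] H. Karloff and Y. Mansour, "On construction of $k$-wise independent random variables," *Combinatorica* 17, 1997.

[12] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.* 16, 2011.

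[13] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.* 11, 1983.

[14] Z. Charles, D. Papailiopoulos and J. Ellenberg, "Approximate gradient coding via sparse random graphs," arXiv:1711.06771, 2017.

[15] S. Kadhe, O. O. Koyluoglu and K. Ramchandran, "Gradient coding based on block designs for mitigating adversarial stragglers," arXiv:1904.13373, 2019.

[16] Y. Jiang, W. Zhang and L. Wang, "Probabilistic gradient coding via structure-preserving sparsification," arXiv:2604.10374, 2026.

[17] W. de Launey and D. A. Levin, "A Fourier-analytic approach to counting partial Hadamard matrices," *Cryptogr. Commun.* 2, 2010.

[18] G. Kuperberg, S. Lovett and R. Peled, "Probabilistic existence of regular combinatorial structures," *Geom. Funct. Anal.* 27, 2017.

[19] D. J. Altschuler and J. Niles-Weed, "The discrepancy of random rectangular matrices," *Random Structures Algorithms* 60, 2022.

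[20] P. Raghavan and C. D. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica* 7, 1987.

[21] S. Glock, D. Kühn, A. Lo and D. Osthus, "The existence of designs via iterative absorption: Hypergraph $F$-designs for arbitrary $F$," *Mem. Amer. Math. Soc.* 284, 2023.
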